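# Optimal Hierarchical Bridging for Every Target Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical bridging (Lin and Fisher, 2012) samples a constrained distribution on $K$ variables by walking through partial assignments. The best published relaxation bound for such walks is $O(K^2)$, whatever the target. We determine the optimal cost for each individual target. Up to absolute constants it equals $\ell_*^2$, where the *bridging depth* $\ell_*\in[\sqrt K,K]$ is defined through block resampling. A single schedule that knows nothing about the target comes within a factor $O(\log K)$ of this optimum, and that factor is unavoidable. The bounds survive constant-factor errors in the bridge weights. With such errors and large alphabets, no sampling algorithm improves on them by more than logarithmic factors, at any depth. For targets with bounded spectral independence, the resulting relaxation time is always subquadratic.

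## 1 Introduction

Hard constraints can split a combinatorial space into regions that single-variable updates cannot connect. Lin and Fisher (2012) reconnect these regions through *bridges*, which are assignments with some values erased. Their Theorem 4 shows that the chain on the full hierarchy of bridges is ergodic and has the correct equilibrium on complete assignments, but it gives no rate. Their bottleneck bound (Theorem 3) treats one layer of bridges. When that layer erases one value, the bound is zero whenever Gibbs sampling is reducible. The probabilities of moving between levels are left to be tuned.

Quantitative results come mainly from three lines of work. (1) *Fixed-order backtracking* walks on a tree of prefixes and tolerates inexact weights (Sinclair and Jerrum, 1989; Hayes and Sinclair, 2010; Rohatgi et al., 2025). Golowich et al. (2026) proved that its quadratic query cost is essentially optimal in the worst case. (2) *Any-order backtracking* walks on the same hierarchy as bridging. Jeon et al. (2026), the closest earlier work, proved a relaxation bound of $O(R^4K^2)$ for weights accurate within a factor $R$. Their proof decomposes the hierarchy into prefix trees. (3) *Local-to-global theorems* bound the spectral gap of exact block resampling (Alev and Lau, 2020; Anari et al., 2020; Chen et al., 2021).

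The first two approaches route every comparison through the root, which forces a quadratic bound. In the hierarchy, however, the chain can also move sideways, by erasing one variable and filling another. We show that such moves relax a level as efficiently as block resampling does. Balancing sideways and vertical motion replaces $K^2$ by $\ell_*^2$. This is never larger, can be as small as $K$, and is matched by a lower bound for every target.

## 2 Theory

Section 2.1 defines the chain and its cost, and section 2.2 determines the best possible cost. All proofs are in the appendix.

### 2.1 Bridging Markov Chains

Let $K\ge2$, and let $w\ge0$ be a weight on $[q]^K$ whose support $X$ has at least two points. The target is $\mu=w/Z$. For a partial assignment $y$, let $w(y)$ be the total weight of its completions. Level $Y_k$ consists of the assignments of positive weight with $k$ empty slots, so $Y_0=X$.

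Draw $U_0\sim\mu$ and erase its slots in uniformly random order. This gives a Markov sequence $U_0,\dots,U_K$, in which $U_k$ has law $\mu_k(y)=w(y)/(Z\binom Kk)$.

A *schedule* of height $L\le K$ consists of positive numbers $b_0,\dots,b_{L-1}$ and $f_1,\dots,f_L$ with $b_k+f_k\le1$, where $f_0=b_L=0$. At level $k$ the chain moves as follows.

- With probability $b_k$, it erases a uniformly chosen assigned slot.
- With probability $f_k$, it fills a uniformly chosen empty slot, choosing the child in proportion to $w$.
- At level 0, it may make a random single-site Gibbs update with a fixed probability $s\le 1-b_0$.
- Otherwise it stays.

The chain is reversible for $\pi=(\beta_0\mu_0,\dots,\beta_L\mu_L)$, where $\beta_{k-1}b_{k-1}=\beta_kf_k=:c_k$. We write $\alpha=\beta_0$ for the probability of the target level. Put
$$D_k(g)=\mathbb E\,(g(U_k)-g(U_{k-1}))^2 .$$
The Dirichlet form is $\mathcal E(g)=\sum_k c_kD_k(g)+\alpha s\,\mathbb E\operatorname{Var}(g(U_0)\mid U_1)$. The last term is at most $\alpha sD_1(g)$, and $\alpha s+\sum_kc_k\le1$. Hence
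$$\sum_{k\le L}c_kD_k(g)\le\mathcal E(g)\le\max_{k\le L}D_k(g).\tag{1}$$

We study the *relaxation time* and the *sampling cost*,
$$\tau=\sup_g\frac{\operatorname{Var}_\pi g}{\mathcal E(g)},\qquad T=\sup_g\frac{\operatorname{Var}_\mu (g|_X)}{\mathcal E(g)} .$$
They satisfy $\tau\ge\alpha T$. The cost $T$ measures the samples that are kept. Indeed, the chain watched only on $X$ has relaxation time $\alpha T$, and each of its transitions takes $1/\alpha$ steps on average.

### 2.2 Mixing Time Analysis

#### 2.2.1 Bridging Depth

The spectral gap of resampling $k$ uniformly chosen variables is
$$\gamma_k=\min_F\frac{\mathbb E\operatorname{Var}(F(U_0)\mid U_k)}{\operatorname{Var}_\mu F}.$$
It is nondecreasing in $k$, and $\gamma_K=1$. We define the **bridging depth** as
$$\ell_*=\min\{k:\ k\gamma_k\ge1\}.$$
A function of one variable shows that $\gamma_k\le k/K$, so $\sqrt K\le\ell_*\le K$.

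The following lemma relates block updates to single-slot moves.

**Lemma 1.** *Let $G:Y_m\to\mathbb R$. For $k\le m$, put $G_k(y)=\mathbb E[G(U_m)\mid U_k=y]$ and $V_k=\mathbb E(G_k(U_k)-G_{k-1}(U_{k-1}))^2$. Then $V_k\le V_m$ for $1\le k\le m$, and*
$$\gamma_m\operatorname{Var}_{\mu_m}G\le mV_m=m\,\mathbb E\operatorname{Var}(G(U_m)\mid U_{m-1}).\tag{2}$$

By (2), sideways moves relax level $m$ in about $m/\gamma_m$ steps, while reaching that level takes about $m^2$ steps. The two costs cross at $\ell_*$. The inequality $V_k\le V_m$ gives the converse: it turns a slow function for block resampling into one that varies slowly across every layer.

#### 2.2.2 Optimal Schedules

We use two schedules, both with $s=0$ and $f_k=1/4$. Let $H=\sum_{k=1}^K1/k$.

- The *flat schedule* of height $L$ has $b_0=1/(4L)$ and $b_k=1/4$ for $1\le k<L$.
- The *harmonic schedule* has height $K$, with $b_0=1/(4H)$ and $b_k=k/(4(k+1))$ for $1\le k<K$.

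Both are lazy and have $\alpha=1/2$.

**Theorem 1.** *The following statements hold for every target $\mu$.*

*(S1) Every schedule has $T\ge\ell_*^2/96$.*

*(S2) For $1\le\ell\le K$, the flat schedule of height $\min\{2\ell,K\}$ has*
$$\max\{T,\tau\}\le64\,(\ell^2+\ell/\gamma_\ell).$$
*This is at most $128\,\ell^2$ when $\ell\ge\ell_*$.*

*(S3) The harmonic schedule has $T\le128H\ell_*^2$ and $\tau\le64HK^2$.*

*Moreover, (S4) for every schedule on $K$ variables, some target has $T=\Omega(\ell_*^2\log K)$.*

Statements (S1) and (S2) give
$$\frac{\ell_*^2}{96}\le\inf_{\text{schedules}}T\le128\,\ell_*^2 ,$$
with no assumption on the constraints or the alphabet. The upper bound is achieved with half of the time spent on target states. The standard spectral bound (Levin et al., 2008) then gives $t_{mix}(\varepsilon)=O(\ell_*^2\log(1/(\varepsilon\pi_{\min})))$.

Statement (S3) removes the need to know $\ell_*$. The root has mass $1/(2KH)$, so one burn-in of $O(K^2\log^2K)$ steps from the root suffices. After that, each relaxation of the retained samples costs $O(\ell_*^2\log K)$ steps. By (S4), no schedule chosen in advance avoids the logarithm. The idea of giving equal effort to every scale is borrowed from the universal restart strategy of Luby et al. (1993).

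## 3 Algorithms

Exact bridge weights are seldom available. We now run the chain with estimates and compare it with arbitrary samplers that use the same estimates.

### 3.1 Bridging with Approximate Weights

Call $\hat w$ *$R$-accurate* if $\hat w=w$ on complete assignments and $w/R\le\hat w\le Rw$ on the levels in use. To fill a chosen slot of $y'$, propose a child $y$ from a distribution $\rho(\cdot\mid y')$. Let
$$A(y,y')=\frac{\hat w(y)}{\hat w(y')\rho(y\mid y')},\qquad C=\max_{y,y'}\frac{w(y)}{w(y')\rho(y\mid y')}\ge1 .$$
Accept a proposed filling with probability $\min\{1,A\}$ and a proposed erasure with probability $\min\{1,1/A\}$. We take $s=0$ and mark the quantities of this chain with hats.

**Theorem 2.** *This chain is reversible, and its equilibrium conditioned on $X$ is $\mu$. For every schedule,*
$$T/R^2\le\hat T\le R^2C\,T,\qquad\hat\tau\le R^2C\,\tau .$$
*If $\alpha=1/2$, then $\hat\alpha\ge1/(1+R)$.*

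Proposing children in proportion to $\hat w$ gives $C\le R^2$. The flat schedule with $\ell=\ell_*$ then has
$$\hat\tau\le128R^4\ell_*^2,$$
compared with $O(R^4K^2)$ in Jeon et al. (2026). It also needs accurate weights only up to level $2\ell_*$. Alternatively, the uniform proposal uses at most one new evaluation of $\hat w$ per step, however large the alphabet.

**Corollary 1.** *Suppose we are given $\ell\ge\ell_*$ and a start drawn from a law $\nu\le W\mu$. For $\varepsilon\le1/2$, a sample within total variation distance $\varepsilon$ of $\mu$ can be drawn in $O(R^3C\ell^2\log(RW/\varepsilon)\log(1/\varepsilon))$ steps.*

### 3.2 Optimality among All Samplers

Statement (S1) concerns bridging chains. We next allow any randomized algorithm that evaluates $\hat w$ adaptively at arbitrary partial assignments.

Let $q=K^6$. Let $\mathcal C_\ell$ be the class of pairs $(w,\hat w)$ satisfying four conditions:

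- $\ell_*\le4\ell$;
- $\hat w$ is 20-accurate on all levels;
- the uniform proposal has $C\le3$;
- the uniform law on $[q]^K$ is at most $25\mu$.

**Theorem 3.** *Let $K$ be large, and let $\ell$ be an integer with $\sqrt K\le\ell\le K/2$. Bridging samples every member of $\mathcal C_\ell$ within total variation distance $1/10$ using $O(\ell^2)$ evaluations. Every algorithm with this guarantee needs $\Omega(\ell^2/\log^3K)$ evaluations in the worst case.*

Thus bridging depth governs the complexity of the problem itself, across the whole range from linear to quadratic. The hard targets are a variant of the random subcube model of Mora and Zdeborová (2008). The proof uses the large alphabet, and we make no such claim for fixed $q$.

## 4 Applications

### 4.1 Constrained Binary Labeling

Consider the labeling problem of Lin and Fisher, with arbitrary positive preferences and a satisfiable system of constraints $x_i=x_j$ and $x_i\ne x_j$. Let the largest connected component have $r\ge2$ nodes, so that Gibbs sampling is reducible. To keep $\alpha$ large, they suggest schedules with $b_k/f_{k+1}\le\kappa<1$ for all $k$. We call these *geometric*.

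**Corollary 2.** *For fixed $r$ and $\kappa$, the optimal cost is $\Theta(K^{2r/(r+1)})$, while every geometric schedule has $T=\Omega(K^r)$. If $r=K$, every geometric schedule has $T\ge\kappa^{-K}$.*

### 4.2 Spectrally Independent Targets

Call $\mu$ *$\eta$-spectrally independent* if, for every bridge $y$ and every function $F$,
$$\sum_{i\text{ empty in }y}\operatorname{Var}\big(\mathbb E[F\mid y,x_i]\ \big|\ y\big)\le\eta\operatorname{Var}(F\mid y).$$
This is the variance form of the condition of Anari et al. (2020), normalized so that product measures have $\eta=1$.

**Corollary 3.** *Such a target has $\ell_*\le K^{\eta/(\eta+1)}+\eta+1$. Hence a flat schedule has*
$$\tau=O\big(K^{2-2/(\eta+1)}+\eta^2\big),$$
*with an absolute implied constant.*

For comparison, local-to-global theorems bound the relaxation time of Gibbs sampling by $K^{O(\eta)}$, and they need an additional connectivity condition. Here the exponent stays below 2 for every $\eta$. By Corollary 2, it is sharp for every integer $\eta\ge2$ among schedules with $\alpha$ bounded below.

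## 5 Conclusion

The optimal cost of hierarchical bridging is the square of the bridging depth, up to absolute constants. The flat schedule attains it, the harmonic schedule nearly attains it without tuning, and both tolerate approximate weights. The subquadratic bounds concern relaxation and warm starts. They assume that estimates of the bridge weights are available, and computing those estimates remains a problem-specific task.

## Appendix

We use one standard fact twice. The operators $F\mapsto\mathbb E[F(U_0)\mid U_m]$ and $G\mapsto\mathbb E[G(U_m)\mid U_0]$ are adjoint. On mean-zero functions, both therefore have squared norm $1-\gamma_m$.

### A.1 Proof of Lemma 1

For $m=K$ the function $G$ is constant, so assume $m<K$. Condition on $U_0=x$. For an $m$-set $M$, let $\phi(M)$ be the value of $G$ at $x$ with $M$ erased. For a smaller set $S$, let $\bar\phi(S)$ be the average of $\phi$ over the $m$-sets containing $S$. Then $\bar\phi(S)$ is the value of $G_{|S|}$ at $x$ with $S$ erased.

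Choose a uniform $(k-1)$-set $S$ and independent uniform slots $i,j\notin S$. The contribution of $x$ to $V_k$ is
$$\tfrac12\,\mathbb E\big(\bar\phi(S\cup\{i\})-\bar\phi(S\cup\{j\})\big)^2 .$$
Let $M$ be a uniform $m$-set containing $S\cup\{i\}$, and let $M'$ be its image under the transposition $(i\,j)$. Then $M'$ is a uniform $m$-set containing $S\cup\{j\}$. By Jensen's inequality the contribution is at most $\frac12\mathbb E(\phi(M)-\phi(M'))^2$, with equality when $k=m$.

We have $M'=M$ unless $j\notin M$. This event has probability $(K-m)/(K-k+1)$ given $(S,i,M)$. Conditioned on it, $M$ is uniform, $i$ is uniform in $M$, and $j$ is uniform outside $M$. That law does not depend on $k$. The upper bound is therefore nondecreasing in $k$ and exact at $k=m$, which proves $V_k\le V_m$.

The sequence $G_k(U_k)$ is a martingale, so
$$\operatorname{Var}G=\operatorname{Var}G_0+\sum_{k=1}^mV_k\le(1-\gamma_m)\operatorname{Var}G+mV_m .$$
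This is (2). ∎

The summed bound $\sum_kV_k\le mV_m$ also follows from the Bernoulli–Laplace spectral gap of Diaconis and Shahshahani (1987).

### A.2 Proof of Theorem 1, (S1)–(S3)

**(S1).** Put $\ell=\ell_*-1\ge1$. Then $\gamma_\ell<1/\ell$. Also $\gamma_\ell\le1/2$, where for $\ell=1$ we use $\gamma_1\le1/K$.

Let $F$ attain $\gamma_\ell$, with mean 0 and variance 1, and put $F_k=\mathbb E[F(U_0)\mid U_k]$. These form a reverse martingale, so
$$\sum_{k\le\ell}\mathbb E(F_k-F_{k-1})^2=\gamma_\ell .$$
Hence some $m\in(\ell/2,\ell]$ has $\mathbb E(F_m-F_{m-1})^2\le2/\ell^2$. Apply Lemma 1 to $G=F_m$. Since $F_{m-1}$ is a function of $U_{m-1}$, we get $V_k\le V_m\le2/\ell^2$ for all $k\le m$.

Define $g=(1-k/m)G_k$ on $Y_k$ for $k\le m$, and $g=0$ on higher levels. For $k\le m$,
$$g(U_k)-g(U_{k-1})=(1-k/m)\big(G_k(U_k)-G_{k-1}(U_{k-1})\big)-G_{k-1}(U_{k-1})/m .$$
The two terms are orthogonal, and $\mathbb EG_{k-1}^2\le1$. Thus $D_k(g)\le V_k+1/m^2\le6/\ell^2$. By (1), $\mathcal E(g)\le6/\ell^2$ for every schedule.

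On the other hand, Cauchy–Schwarz gives
$$\operatorname{Var}_\mu G_0\ge(\mathbb E_\mu[FG_0])^2=(\mathbb EF_m^2)^2\ge(1-\gamma_\ell)^2\ge\tfrac14 .$$
Therefore $T\ge\ell^2/24\ge\ell_*^2/96$.

**(S2) and (S3).** Let $L=\min\{2\ell,K\}$ and $\Sigma=\sum_{k\le L}D_k(g)$. We may assume $\gamma_\ell>0$.

There is a level $m\le L$ with $\operatorname{Var}g(U_m)\le2\Sigma/\gamma_\ell$. If $L=K$, take the root. Otherwise choose $m\in(\ell,2\ell]$ with $D_m(g)\le\Sigma/\ell$, and apply (2), using $V_m\le D_m(g)$ and $\gamma_m\ge\gamma_\ell$.

For every $k\le L$, Cauchy–Schwarz gives $\mathbb E(g(U_k)-g(U_m))^2\le L\Sigma$. With $a=\mathbb Eg(U_m)$, it follows that
$$\mathbb E(g(U_k)-a)^2\le4(\ell+1/\gamma_\ell)\,\Sigma\qquad(0\le k\le L).\tag{3}$$

The flat schedule has $c_k=1/(8L)$, so $\Sigma\le16\ell\,\mathcal E(g)$. Taking $k=0$ in (3) bounds $T$, and averaging (3) with weights $\beta_k$ bounds $\tau$. If $\ell\ge\ell_*$, then $1/\gamma_\ell\le\ell_*\le\ell$. This proves (S2).

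The harmonic schedule has $c_k=1/(8kH)$, so $\Sigma\le8LH\,\mathcal E(g)$. Apply (3) with $\ell=\ell_*$ to bound $T$, and with $\ell=K$ to bound $\tau$. This proves (S3). ∎

### A.3 Proof of Theorem 1, (S4)

**Lemma 2.** *Let $k_0\ge\sqrt K$. Suppose the weights of all partial assignments with $k_0$ empty slots lie within a factor 2 of each other. Then $\ell_*\le3k_0$.*

*Proof.* We may assume $3k_0\le K$. The uniform target on $[q]^K$ has $\gamma_m=m/K$. Indeed, the orthogonal (Hoeffding) component indexed by a nonempty set survives conditioning only if that set avoids the erased slots, which has probability at most $1-m/K$. For the uniform target, (2) therefore reads $\operatorname{Var}G\le KV_m$.

For $m>k_0$, the law of $(U_{m-1},U_m)$ under $\mu$ has density in an interval $[a,2a]$ relative to the uniform case. Both $\operatorname{Var}G$ and $V_m$ are minimal mean squared errors, so $\operatorname{Var}G\le2KV_m$ under $\mu$. Equivalently,
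$$\operatorname{Var}\mathbb E[G(U_m)\mid U_{m-1}]\le\Big(1-\frac1{2K}\Big)\operatorname{Var}G .$$
Iterating from level $3k_0$ down to level $k_0$ gives $1-\gamma_{3k_0}\le e^{-k_0/K}\le1-k_0/(2K)$. Hence $3k_0\gamma_{3k_0}\ge1$. ∎

Now fix a schedule, and put $c_k=0$ above its height. By (S1), we may assume $K$ is large. The intervals $(d,2d]$, with $d$ a power of two in $[\sqrt K,K/4]$, are disjoint. One of them therefore has $\sum_{d<k\le2d}c_k=O(1/\log K)$.

Take a prime $q\ge K$. Let $\mu$ be uniform on the evaluations, at $K$ distinct points, of the polynomials over $\mathbb F_q$ of degree less than $K-2d$. Any $K-2d$ coordinates are uniform and determine the rest. Lemma 2 gives $\ell_*\le6d$.

Let $F$ have mean 0 and variance 1. Let $\psi(k)$ equal 1 for $k\le d$, decrease linearly to 0 at $k=2d$, and vanish beyond. On level $k\le 2d$, let $g(y)$ be $\psi(k)$ times the value of $F$ at the unique completion of $y$. Put $g=0$ above. The Gibbs term vanishes, so
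$$\mathcal E(g)=d^{-2}\sum_{d<k\le2d}c_k .$$
Thus $T=\Omega(d^2\log K)=\Omega(\ell_*^2\log K)$. ∎

### A.4 Proofs of Theorem 2 and Corollary 1

Put $h=\hat w/w$ and $\bar h=\mathbb E_\pi h\in[1/R,R]$, and let $\hat\pi=\pi h/\bar h$. Consider a child $y\in Y_{k-1}$ of $y'\in Y_k$. Since $(K-k+1)\binom K{k-1}=k\binom Kk$, the flow under $\hat\pi$ in either direction is
$$\frac{c_k}{\bar h\,Z\,k\binom Kk}\min\{\hat w(y),\ \hat w(y')\rho(y\mid y')\}.$$
This proves reversibility. Because $h=1$ on $X$, the conditional law on $X$ is $\mu$. Also $\hat\alpha=\alpha/\bar h$, and $\bar h\le(1+R)/2$ when $\alpha=1/2$.

The exact chain has flow $c_kw(y)/(Zk\binom Kk)$, and the minimum above lies between $w(y)/(RC)$ and $Rw(y)$. Hence
$$\frac{\mathcal E}{RC\bar h}\le\hat{\mathcal E}\le\frac{R\,\mathcal E}{\bar h}.$$
Together with $\operatorname{Var}_{\hat\pi}\le(R/\bar h)\operatorname{Var}_\pi$, this proves Theorem 2.

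For the corollary, use the flat schedule, for which $\hat\tau\le128R^2C\ell^2$. Inspect the chain at times $t,2t,\dots,Nt$ and return the first inspected state that lies in $X$.

At the start of each period, the law of the state restricted to unfinished runs has density at most $W(1+R)$ relative to $\hat\pi$. The chain is lazy, so after $t$ more steps this measure is within $W(1+R)e^{-t/\hat\tau}$, in $L^1$, of the multiple of $\hat\pi$ with the same mass. Replacing the inspected states one at a time by independent draws from $\hat\pi$ bounds the total error by
$$NW(1+R)e^{-t/\hat\tau}+(1-\hat\alpha)^N .$$
Take $N=O(R\log(1/\varepsilon))$ and $t=O(\hat\tau\log(RW/\varepsilon))$. ∎

### A.5 Proof of Theorem 3

The upper bound is Corollary 1 with a uniform start. For the lower bound we construct two random instances. A correct sampler distinguishes them, and we show that doing so takes many evaluations. All $o(1)$ terms are uniform in $\ell$.

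**Construction.** Let $\theta\in\{1,16\}$ and $p=\theta^{1/\ell}/2$. A *box* is an array of independent Bernoulli($p$) bits indexed by the pairs (slot, value). The *entries* of $y$ are its assigned pairs. A box *contains* $y$ if its bits at all these entries are 1.

Draw a Poisson number of independent boxes, with mean $p^{\ell-K}\le2^K$. If $y$ has $k$ empty slots, the number $n(y)$ of boxes containing it is Poisson with mean $\lambda_k=p^{\ell-k}$.

Let $\Gamma$ be a sum of $J$ independent unit exponentials. Choose $J=O(\log K)$ so that $J/\Gamma\in[0.9,1.1]$ with probability at least $1-K^{-3}$. Let the $\zeta(y)$ be independent copies of $J/\Gamma$, clipped to that interval. With $k_0=\ell+\lceil3\log_2K\rceil$, define
$$\hat w(y)=\begin{cases}\zeta(y)\,q^k\,\big(1+2^{\ell-k}n(y)\big),&k<k_0,\\ q^k,&k\ge k_0.\end{cases}$$
The target is given by $w=\hat w$ on complete assignments.

**Membership in $\mathcal C_\ell$.** Chernoff and union bounds give the following two events.

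- Every box has $(1\pm K^{-2})pq$ ones in every slot. This fails with probability at most $2^{K+1}Ke^{-K^2/6}$.
- Every $y$ with $k\ge k_0$ has $n(y)=(1\pm K^{-1/4})\lambda_k$. Since $\lambda_k\ge K^2$ here, this fails with probability at most $2(q+1)^Ke^{-K^{3/2}/3}$.

Both failure probabilities are $o(1)$. Assume both events hold. Let $w^\circ(y)$ be the sum of $1+2^\ell n(x)$ over the completions $x$ of $y$, so that $0.9w^\circ\le w\le1.1w^\circ$. Write $|B_i|$ for the number of ones of box $B$ in slot $i$. Then
$$w^\circ(y)=q^k+2^\ell\sum_{B\ni y}\ \prod_{i\text{ empty}}|B_i|=(1+o(1))\,q^k\big(1+\theta^{k/\ell}2^{\ell-k}n(y)\big).\tag{4}$$
For $k\ge k_0$ this equals $(1+\theta+o(1))q^k$. We check the four conditions.

- Lemma 2 applies at level $k_0$, so $\ell_*\le3k_0\le4\ell$.
- For $k<k_0$ we have $1\le\theta^{k/\ell}\le16+o(1)$. Since $16\cdot1.1/0.9<20$ and $17\cdot1.1<20$, the estimates are 20-accurate.
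- By the first equality in (4), a parent has at least $(1/2-o(1))q$ times the $w^\circ$-weight of any child. So $C\le3$.
- We have $w(x)\ge0.9$ and $Z\le19q^K$, so $q^{-K}\le25\mu(x)$.

**A sampler distinguishes the two cases.** Equation (4) at the root gives $\sum_x2^\ell n(x)=(\theta+o(1))q^K$. So the union of the boxes has $o(q^K)$ points and $w^\circ$-weight $(\theta+o(1))q^K$. Its probability under $\mu$ is at most $0.55+o(1)$ if $\theta=1$, and at least $0.92$ if $\theta=16$. A point $x$ lies in this union exactly when $\hat w(x)>2$.

Suppose a correct sampler makes at most $Q<K^2$ evaluations, and append one evaluation at its output. The two laws of the transcript are then at total variation distance at least $0.37-0.2-o(1)$. Removing the clipping changes each law by at most $1/K$. Without clipping, the distance is therefore at least $1/7$ for large $K$.

**Reduction to races.** Evaluations at levels $k\ge k_0$ carry no information, and repeated evaluations can be stored. Define a *race* at a state $y$ of level $k<k_0$ as follows. Give every box a fresh unit exponential clock, and draw an extra exponential clock $\sigma$ of rate $2^{k-\ell}$. Report the minimum of $\sigma$ and the clocks of the boxes containing $y$.

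Given the boxes, the report is exponential with rate $2^{k-\ell}+n(y)$. If $J$ races at $y$ have reports summing to $t$, then $q^k2^{\ell-k}J/t$ has the law of the unclipped $\hat w(y)$. So $N=(Q+1)J\le K^3$ races simulate the transcript. By Pinsker's inequality, the next lemma gives $Q=\Omega(\ell^2/\log^3K)$ and completes the proof.

**Lemma 3.** *For any adaptive strategy with $N\le K^3$ races, the relative entropy of its transcript under $\theta=1$ with respect to $\theta=16$ is $O(N\log^2K/\ell^2)$.*

*Proof.* We generate the reports by a procedure in which few draws depend on $\theta$. Attach all $N$ clocks to each box in advance, and keep a list of the boxes that have won a race. Race $j$, at a state $y_j$ of level $k$, is generated in five steps.

1. Draw the extra clock $\sigma_j$.
2. Draw a Poisson number of *candidates*, with mean $\lambda_k(1-e^{-\sigma_j})$. These are independent boxes conditioned to contain $y_j$ and to have $j$th clock below $\sigma_j$.
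3. For each candidate, go through the earlier races $i$ in which its clock is below the report $t_i$, and *test* whether it contains $y_i$. Discard it at the first positive test.
4. Go through the listed boxes in increasing order of their $j$th clocks, and *test* whether each contains $y_j$. Stop at the first positive test.
5. Report the minimum $t_j$ of $\sigma_j$, the $j$th clocks of the surviving candidates, and the $j$th clock of the box found in step 4, if any. If a candidate wins, add it to the list. Forget all other candidates.

This procedure has the correct law. Given the past reports and the list, the unlisted boxes form the original Poisson process restricted to boxes that would not have beaten any past report. This follows by induction: conditioning on the first point of a Poisson process in a region, or on the absence of points there, leaves the unexplored part unchanged. Steps 2 and 3 sample the relevant part of this restricted process by thinning.

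From now on, expectations are under $\theta=1$.

*Cost of step 2.* Write the two Poisson means as $a$ and $ae^z$, where $z=(\ell-k)\ln16/\ell$ is bounded. The relative entropy of this draw is $a(e^z-1-z)=O(az^2)$. Averaging over $\sigma_j$ gives
$$\mathbb Ea=\frac{2^{k-\ell}}{1+2^{k-\ell}}\le\min\{1,2^{k-\ell}\}.$$
Since $k<k_0$, the cost is $O(\log^2K/\ell^2)$ per race.

The same formula shows that at most $N$ candidates are created in expectation. Hence there are at most $2N^2$ tests and at most $2N$ positive tests in expectation.

*Cost of the tests.* We arrange to pay essentially only for positive tests, using a random restriction in the spirit of Håstad (1986). Put $\delta=1/(40\ln K)$ and $u=1/(2(1-\delta))\le2/3$. Write each unconditioned bit as the product of a *public bit* of mean $u$ and an independent *coin* of mean $(1-\delta)\theta^{1/\ell}$. For large $K$ the latter mean is at most $1-\delta/2$. Only the coins depend on $\theta$, and reading one costs $O(1/(\delta\ell^2))$ in relative entropy.

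Call an entry of a box *known* if it was set to 1 in step 2 or its coin has been read. A test at $y$ is performed as follows.

- If a known entry of $y$ has bit 0, answer no.
- Otherwise, let $d$ be the number of unknown entries of $y$. If any of their public bits is 0, answer no.
- Otherwise the test *passes*. Read all $d$ coins, and answer yes if they are all 1.

Put $d_0=1/(2\delta)$. A passing test with $d\le d_0$ reads fresh coins, so it is positive with probability $(1-\delta)^d\ge1/2$. There are thus at most $4N$ such tests in expectation, and they read at most $4Nd_0$ coins in expectation.

For a test with $d>d_0$, condition on the strategy's randomness and on the record so far: the clocks, the numbers of candidates, the coins read, and which tests passed. The public bits at unknown entries then have a product law, conditioned only on events of the form "not all of these bits are 1". These events are decreasing, and passing the current test is increasing. Under a product measure, an increasing and a decreasing event are negatively correlated (Harris, 1960). So the test passes with probability at most $u^d\le K^{-8}$. Such tests read at most $2N^2\cdot K^{-8}\cdot K\le1$ coins in expectation.

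All other draws have the same conditional law in both cases. By the chain rule and data processing, the relative entropy of the transcript is at most
$$O\Big(\frac{N\log^2K}{\ell^2}\Big)+(4Nd_0+1)\,O\Big(\frac1{\delta\ell^2}\Big)=O\Big(\frac{N\log^2K}{\ell^2}\Big).\qquad∎$$

### A.6 Proofs of Corollaries 2 and 3

**Corollary 3.** We use the standard local-to-global argument (Alev and Lau, 2020; Chen et al., 2021). Given $U_k$, the state $U_{k-1}$ reveals a uniformly chosen empty slot. Hence
$$\mathbb E\operatorname{Var}(F\mid U_{k-1})\ge(1-\eta/k)\,\mathbb E\operatorname{Var}(F\mid U_k).$$
For $\eta<\ell\le K$, it follows that
$$\gamma_\ell\ge\prod_{k=\ell+1}^K\Big(1-\frac\eta k\Big)\ge\exp\Big(-\sum_{k=\ell+1}^K\frac\eta{k-\eta}\Big)\ge\Big(\frac{\ell-\eta}K\Big)^\eta .$$
Take $\ell=\lceil\eta+K^{\eta/(\eta+1)}\rceil$. Either $\ell>K$ or $\ell\gamma_\ell\ge1$, and in both cases $\ell_*\le\ell$. Now apply (S2). ∎

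**Corollary 2.** The components are independent. Each has two configurations, and any one of its labels determines the configuration. So the target is $r$-spectrally independent, and $\ell_*=O(K^{r/(r+1)})$.

Let $F$ be a function of the largest component with mean 0 and variance 1. Put $g(y)=\mathbb E[F\mid y]$. This equals $F$ unless the whole component is erased, in which case it is 0. At level $k$ that event has probability at most $(k/K)^r$. Therefore $\gamma_k\le(k/K)^r$ and $\ell_*\ge K^{r/(r+1)}$. Theorem 1 now gives the optimal cost.

For a geometric schedule, $c_k\le\beta_k\le\kappa^k$. The Gibbs term vanishes because $r\ge2$, and $D_k(g)\le(k/K)^r$. Thus
$$\mathcal E(g)\le K^{-r}\sum_kk^r\kappa^k=O(K^{-r}).$$
If $r=K$, then $D_k(g)=0$ for $k<K$ and $D_K(g)=1$, so $\mathcal E(g)\le\kappa^K$. ∎
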